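\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Qc}{Q_{\mathrm{chol}}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tril}{tril}
\DeclareMathOperator{\stril}{stril}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Beyond Local Convergence:\\ A Sharp Pass Count for MUD (MomentUm Decorrelation)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MUD optimizer of Southworth and Thomas whitens a $k\times d$ momentum matrix by repeatedly solving with the lower triangular part of its Gram matrix. This iteration is known to converge quadratically when the rows are already nearly orthonormal. We show that it converges to the Cholesky whitening from every input of full row rank. Accuracy $\varepsilon$ is reached after $O(\log\kappa\,\log k+\log\log(1/\varepsilon))$ passes, where $\kappa$ is the condition number of the normalized Gram matrix, and the result is exact after $k-1$ passes. We prove a matching lower bound whenever $\kappa\ge2$ is at most polynomial in $k$. In particular, the product $\log\kappa\,\log k$ cannot be replaced by a sum, and the worst-case pass count grows with the dimension at every fixed $\kappa>1$. We also enlarge the guaranteed spectral-norm radius of quadratic convergence from order $1/\log^2k$ to the optimal order $1/\log k$.
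\end{abstract}

\noindent\textbf{Keywords:} MUD, Muon, whitening, Cholesky factorization, iteration complexity

\section{Introduction}

Matrix-aware optimizers such as Muon \cite{muon} replace a momentum matrix $M\in\mathbb{R}^{k\times d}$, $k\le d$, by a matrix whose rows are approximately orthonormal. Muon does so with a Newton--Schulz iteration. Such iterations act on each singular value separately, so their analysis is a scalar problem. After scaling by the spectral norm, the classical cubic version reaches accuracy $\varepsilon$ in $O(\log\kappa+\log\log(1/\varepsilon))$ steps in any dimension, where $\kappa$ is the condition number of the Gram matrix.

Southworth and Thomas \cite{mud} proposed a cheaper step, MomentUm Decorrelation (MUD), which consists of one Gram matrix, one triangular solve, and a row normalization. Their main theorem is local. If the normalized Gram matrices are $I+E_t$ and $E_0$ is small enough, then $\|E_{t+1}\|\le C\|E_t\|^2$. Their constant is $C=6c_E^2$, where $c_E$ bounds triangular truncation in the chosen norm. In the spectral norm $c_E$ has order $\log k$ \cite{acn}, so convergence is guaranteed for $\|E_0\|=O(1/\log^2k)$. Momentum matrices in training can be far from this regime, with singular values spread over several orders of magnitude \cite{vit}. Since a MUD pass changes the singular vectors, no scalar recursion describes what happens there.

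Several earlier methods are close to MUD. The triangular solve is a Newton step for the Cholesky factorization, and so is a finite-dimensional analogue of Wilson's globally convergent method for spectral factorization \cite{wilson}. The related Newton iterations of Kleinman \cite{kleinman} and Hewer \cite{hewer} for Riccati equations decrease a quadratic cost monotonically, and Proposition~\ref{prop:mono} adapts that idea. Detherage and Shah \cite{ds} analyze a randomized pairwise orthogonalization, also proposed by Steinerberger \cite{stein}, through the log-determinant. The same potential is used here. Their bound in terms of $\kappa$ amounts to $O(k\log(\kappa/\varepsilon))$ rounds of $k^2$ pair updates, each round costing about as much as a MUD pass. Finally, Oswald \cite{oswald} showed that triangular truncation puts a logarithm of the dimension into the convergence rate of linear Gauss--Seidel. We know of no earlier global bound, upper or lower, for MUD itself.

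This paper determines the order of the worst-case number of MUD passes. For $2\le\kappa\le k^{O(1)}$ and small $\varepsilon$ it is
\[
\Theta\Big(\min\big\{k,\ \log\kappa\,\log k+\log\log(1/\varepsilon)\big\}\Big).
\]
Section~\ref{sec:setup} recalls the iteration. Section~\ref{sec:upper} proves the upper bound for every $\kappa\ge1$ (Theorem~\ref{th:upper}). Its main step shows that each pass removes a fraction $1/(13+6\log\kappa)$ of the log-determinant, whatever the dimension. Section~\ref{sec:lower} proves the lower bound on an explicit Toeplitz matrix (Theorem~\ref{th:lower}). Whitening this matrix requires a phase change of order $\log\kappa\,\log k$, and one pass supplies at most $\pi/2$. Both theorems remain sharp as $\kappa\to1$, which identifies the radius of the local theory (Corollary~\ref{cor:radius}).

\section{Triangular whitening}\label{sec:setup}

\subsection{The MUD iteration}

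Throughout, $k\ge2$, logarithms are natural, and $\|\cdot\|$ and $\kappa(\cdot)$ are the spectral norm and condition number. A \emph{correlation matrix} is a real symmetric positive definite matrix with unit diagonal. Let $M\in\mathbb{R}^{k\times d}$ have full row rank, and let $Q_0$ be $M$ with its rows scaled to unit length. Given $Q_t$, write
\[
G_t=Q_tQ_t^T=I+E_t=I+L_t+L_t^T,
\]
with $L_t$ strictly lower triangular. One MUD pass is
\begin{equation}\label{eq:mud}
T_t=I+L_t,\qquad B_t=T_t^{-1}G_tT_t^{-T},\qquad D_t=\diag(B_t),\qquad Q_{t+1}=D_t^{-1/2}T_t^{-1}Q_t .
\end{equation}
Thus $G_{t+1}=\calM(G_t):=D_t^{-1/2}B_tD_t^{-1/2}$, which is the map analyzed in \cite{mud}. As in that analysis, arithmetic is exact and no stabilizing constant is added to the row norms. Because $T_t$ is triangular, $\calM$ commutes with direct sums and with taking leading principal submatrices.

The Cholesky whitening of $M$ is $\Qc=\mathrm{chol}(MM^T)^{-1}M$. The letter $\kappa$ denotes any upper bound for $\kappa(G_0)$, and
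\[
\rho=\frac{\kappa-1}{\kappa+1}\le\frac12\log\kappa,\qquad N_t=I-T_t^{-1}=T_t^{-1}L_t .
\]
The matrix $N_t$ is strictly lower triangular. The unit diagonal of $G_0$ forces its spectrum into $[1/\kappa,\kappa]$. The first identity below appears in \cite{mud}.

\begin{proposition}[One pass, and finite termination]\label{prop:basic}
For every $t$,
\begin{equation}\label{eq:B}
B_t=I-N_tN_t^T,\qquad T_t^{-T}G_tT_t^{-1}=I-N_t^TN_t .
\end{equation}
Consequently $D_t\preceq I$, $\|N_t\|<1$, $\|T_t^{-1}\|\le2$, and $\|L_t\|\le\|N_t\|/(1-\|N_t\|)$. Moreover, $G_t=I$ and $Q_t=\Qc$ for $t\ge k-1$.
\end{proposition}
\begin{proof}
Both identities follow on substituting $G_t=T_t+T_t^T-I$. The bounds follow from $B_t\succ0$ and $L_t=(I-N_t)^{-1}N_t$. The first row of $N_t$ vanishes, so $\calM(G)$ always has the form $1\oplus H$. Since $\calM$ respects direct sums, induction gives $G_t=I_t\oplus H_t$ for $t<k$, and hence $G_{k-1}=I$. Finally, $Q_{k-1}=WM$ with $W$ lower triangular with positive diagonal. Then $WMM^TW^T=I$ forces $W^{-1}=\mathrm{chol}(MM^T)$.
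\end{proof}

\subsection{Classical tools}

Let $J_j$ be the coordinate projection onto the first $j$ coordinates, with $J_0=0$ and $J_j=I$ for $j\ge k$. Let $\stril(X)$ be the strictly lower triangular part of $X$, let $\|X\|_{S_p}$ be its Schatten $p$-norm, and put
\[
\beta(X)=\max_j\|(I-J_j)XJ_j\|.
\]
Four classical results are used.
\begin{enumerate}
\item[(F1)] A projection $\Pi\ne0,I$ on a Euclidean space has norm $1/\sin\vartheta$, where $\vartheta$ is the smallest angle between its range and its kernel \cite{szyld}.
\item[(F2)] (Wielandt \cite{hj}.) If $G\succ0$, $\kappa(G)\le\kappa$, and $x^Ty=0$, then $|x^TGy|\le\rho\,(x^TGx)^{1/2}(y^TGy)^{1/2}$.
\item[(F3)] (Arveson \cite{arveson}.) The minimum of $\|X-U\|$ over upper triangular $U$ equals $\beta(X)$.
\item[(F4)] (Matsaev; Gohberg and Krein \cite{gk}.) There is an absolute constant $K\ge1$ such that $\|\stril(X)\|_{S_p}\le Kp\,\|X\|_{S_p}$ for all square $X$ and all $2\le p<\infty$.
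\end{enumerate}

\section{Global convergence of MUD}\label{sec:upper}

\subsection{A monotone family of projections}

The condition number of $G_t$ need not decrease, so another quantity has to carry the initial conditioning along the iteration. Let $q_1^{(t)},\dots,q_k^{(t)}$ be the rows of $Q_t$, written as column vectors. By triangularity, $V_j=\mathrm{span}(q_1^{(t)},\dots,q_j^{(t)})$ does not depend on $t$. Let $\Pi_j^{(t)}$ be the projection of $V_k$ with kernel $V_j$ onto the span of the remaining rows:
\[
\Pi_j^{(t)}Q_t^T\xi=Q_t^T(I-J_j)\xi\qquad(\xi\in\mathbb{R}^k).
\]

\begin{proposition}[Monotonicity]\label{prop:mono}
For all $t,j$ and $x\in V_k$, one has $\|\Pi_j^{(t+1)}x\|\le\|\Pi_j^{(t)}x\|$. Consequently, for all $t$ and $j$,
\begin{equation}\label{eq:uniform}
\|\Pi_j^{(t)}\|=\|G_t^{1/2}(I-J_j)G_t^{-1/2}\|\le\sqrt\kappa,\qquad D_t\succeq\kappa^{-1}I,\qquad \|G_t\|\le\kappa,\qquad\beta(N_t)\le\rho .
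\end{equation}
\end{proposition}
\begin{proof}
Assume $0<j<k$, the other cases being trivial. Drop the subscript $t$ and partition after index $j$. Write $\Pi_j^{(t+1)}x=Q^T\xi$. This vector differs from $x$ by an element of $V_j$, so $\Pi_j^{(t)}x=Q^T(I-J_j)\xi$. It is also a combination of the last $k-j$ rows of $T^{-1}Q$. Hence $J_jT^T\xi=0$, that is, $G_{12}\xi_2=-T_{11}^T\xi_1$. Therefore
\[
\|\Pi_j^{(t+1)}x\|^2-\|\Pi_j^{(t)}x\|^2=\xi_1^TG_{11}\xi_1+2\xi_1^TG_{12}\xi_2=\xi_1^T(G_{11}-T_{11}-T_{11}^T)\xi_1=-\|\xi_1\|^2 .
\]

The first bound in \eqref{eq:uniform} is clear at $t=0$, so it holds for all $t$. The $i$th row $u_i$ of $T^{-1}Q$ satisfies $\Pi_{i-1}^{(t)}u_i=q_i^{(t)}$, which gives $D_{ii}=\|u_i\|^2\ge1/\kappa$. Since $B\preceq I$, it follows that $\|G_{t+1}\|\le\kappa$. For the last bound, block inversion gives
\begin{equation}\label{eq:N21}
N_{21}=T_{22}^{-1}G_{21}T_{11}^{-1}=\big(T_{22}^{-1}G_{22}^{1/2}\big)\big(G_{22}^{-1/2}G_{21}G_{11}^{-1/2}\big)\big(G_{11}^{1/2}T_{11}^{-1}\big).
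\end{equation}
The outer factors are contractions, by \eqref{eq:B} applied to $G_{22}$ and $G_{11}$. The norm of the middle factor is the cosine of the smallest angle between the range and kernel of $\Pi_j^{(t)}$. It is nonincreasing in $t$ by (F1), and at most $\rho$ at $t=0$ by (F2).
\end{proof}

\subsection{Analysis}

Progress is measured by $\Phi_t=-\log\det G_t$, which is nonnegative by Hadamard's inequality. Proposition~\ref{prop:eig} shows that the iterates cannot develop many very small eigenvalues. Proposition~\ref{prop:det} turns this into a contraction of $\Phi_t$. Proposition~\ref{prop:near} gives the faster rate needed when $\kappa$ is close to one, and Theorem~\ref{th:upper} combines the two regimes. The first proof is modeled on Cotlar's identity for the Hilbert transform \cite{cotlar}, with the square of a triangular matrix in place of the square of an analytic function.

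\begin{proposition}[Control of small eigenvalues]\label{prop:eig}
The eigenvalues $\lambda_i$ of any iterate $G_t$ satisfy
\[
\sum_i\frac{(1-\lambda_i)^4}{\lambda_i}\le32\kappa^2\sum_i(1-\lambda_i)^2 .
\]
\end{proposition}
\begin{proof}
Drop the subscript $t$. The matrix $LG-LL^T=L+L^2$ is strictly lower triangular. Hence $LL^T=Y+Y^T$, where $Y$ is the upper triangular part of $LG$ with its diagonal halved. With $P_i=I-(J_{i-1}+J_i)/2$,
\[
e_i^TYG^{-1/2}=e_i^TLG^{1/2}\,\big(G^{1/2}P_iG^{-1/2}\big).
\]
The factor in parentheses has norm at most $\sqrt\kappa$ by \eqref{eq:uniform}. Summing over rows gives
\[
\|YG^{-1/2}\|_F^2\le\kappa\|LG^{1/2}\|_F^2\le\kappa^2\|L\|_F^2=\frac{\kappa^2}{2}\sum_i(1-\lambda_i)^2 .
\]
Let $v_i$ be orthonormal eigenvectors of $G$. Since $v_i^TL^Tv_i=(\lambda_i-1)/2$, one has $2v_i^TYv_i=\|L^Tv_i\|^2\ge(1-\lambda_i)^2/4$. Therefore
\[
\|YG^{-1/2}\|_F^2=\sum_i\frac{\|Yv_i\|^2}{\lambda_i}\ge\sum_i\frac{(1-\lambda_i)^4}{64\lambda_i}.\qedhere
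\]
\end{proof}

\begin{proposition}[Dimension-free contraction]\label{prop:det}
For every $t$, $\|N_t\|_F^2\le\Phi_t-\Phi_{t+1}$, and
\[
\Phi_{t+1}\le\min\Big\{\Big(1-\frac1{13+6\log\kappa}\Big)\Phi_t,\ \ \frac12\Phi_t^2\Big\}.
\]
\end{proposition}
\begin{proof}
Let $\mu_i\in(0,1]$ and $\lambda_i$ be the eigenvalues of $B_t$ and $G_{t+1}$, both in increasing order. Since $\det B_t=\det G_t$,
\begin{equation}\label{eq:drop}
\Phi_t-\Phi_{t+1}=-\log\det D_t\ge\tr(I-D_t)=\|N_t\|_F^2=\sum_i(1-\mu_i).
\end{equation}
The numbers $y_i=-\log\mu_i\ge0$ sum to $\Phi_t$. Thus $\Phi_{t+1}\le\sum_i(y_i-1+e^{-y_i})\le\frac12\sum_iy_i^2\le\frac12\Phi_t^2$.

For the linear rate, put $S=\sum_i(1-\lambda_i)_+$. The matrix $G_{t+1}$ has the same spectrum as $B_t^{1/2}D_t^{-1}B_t^{1/2}\succeq B_t$. Hence $\lambda_i\ge\mu_i$, and \eqref{eq:drop} gives $S\le\Phi_t-\Phi_{t+1}$. Because $\tr G_{t+1}=k$, one also has $S=\sum_i(\lambda_i-1)_+$. Together with $\lambda_i\le\kappa$ this gives $\sum_i(1-\lambda_i)^2\le\kappa S$, and Proposition~\ref{prop:eig} yields
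\[
\sum_i\frac{(1-\lambda_i)^4}{\lambda_i}\le32\kappa^3S .
\]
Set $A=512\kappa^3$. For $0<\lambda<1$,
\[
\log\frac1\lambda\le2(\log A-1)(1-\lambda)+\frac{16}{A}\,\frac{(1-\lambda)^4}{\lambda}.
\]
Indeed, for $\lambda\ge1/2$ this follows from $\log(1/\lambda)\le2(1-\lambda)$. For $\lambda<1/2$ it follows from $\log(1/\lambda)\le\log A-1+1/(A\lambda)$ and $2(1-\lambda)\ge1$. Summing over the eigenvalues below one gives
\[
\Phi_{t+1}\le(2\log A-1)S\le(2\log A-1)(\Phi_t-\Phi_{t+1}).
\]
Rearranging and using $2\log A\le13+6\log\kappa$ completes the proof.
\end{proof}

Near the identity $\Phi_t\sim\frac12\|E_t\|_F^2$. The global inequality $\Phi_{t+1}\le\Phi_t^2/2$ therefore contains the local theorem of \cite{mud}, in every norm.

\begin{proposition}[Well-conditioned inputs]\label{prop:near}
Let $\kappa\le2$ and $2\le p<\infty$. Put $\nu_t=\|N_t\|_{S_p}$ and $x_t=\max\{\nu_t,\,4Kp\,\beta(N_t)\}$. Then
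\[
\nu_{t+1}\le4Kp\,\beta(N_t)\,\nu_t,\qquad x_{t+1}\le8x_t^2 .
\]
\end{proposition}
\begin{proof}
By (F3), $N_t=Z+U$ with $\|Z\|=\beta(N_t)$ and $U$ upper triangular. Since $UN_t^T$ is upper triangular, \eqref{eq:B} gives
\[
L_{t+1}=-D_t^{-1/2}\stril(ZN_t^T)D_t^{-1/2}.
\]
By (F4) and $D_t\succeq I/2$, it follows that $\|L_{t+1}\|_{S_p}\le2Kp\,\beta(N_t)\nu_t$ and $\beta(L_{t+1})\le2\beta(N_t)\nu_t$. The first claim now follows from $N_{t+1}=T_{t+1}^{-1}L_{t+1}$ and $\|T_{t+1}^{-1}\|\le2$. The first equality in \eqref{eq:N21} gives $\beta(N_{t+1})\le4\beta(L_{t+1})\le8\beta(N_t)\nu_t$. Together these imply the second claim.
\end{proof}

\begin{theorem}[Global convergence]\label{th:upper}
There is an absolute constant $C$ with the following property. Let $M$ have full row rank, let $\kappa\ge\kappa(G_0)$, and put $t_0=1+\lceil C\log\kappa\,\log k\rceil$. Then for every $s\ge0$,
\[
\|G_{t_0+s}-I\|\le2^{-2^s},\qquad\|Q_{t_0+s}-\Qc\|\le2^{-2^s},\qquad \|N_{t_0+s}\|\le\tfrac18\,2^{-2^s}.
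\]
Moreover, if $C\|E_0\|\log k\le1$, then $\|E_t\|\le(C\|E_0\|\log k)^{2^t}$ for every $t\ge0$.
\end{theorem}
\begin{proof}
Put $h=\log\kappa$; the case $h=0$ is trivial. Consider first the bound on $N$. If it holds with some $t_1\le t_0$ in place of $t_0$, then it holds with $t_0$.

Suppose $h\le1/(64K)$, and apply Proposition~\ref{prop:near} with $p=1/(32Kh)\ge2$. By \eqref{eq:uniform}, $4Kp\,\beta(N_t)\le1/16$ for all $t$. Hence $\nu_t\le16^{-t}\nu_0\le16^{-t}k^{1/p}$. For $t_1=1+\lceil12Kh\log k\rceil$ this gives $x_{t_1}\le1/16$, and then $8x_{t_1+s}\le2^{-2^s}$.

Suppose $1/(64K)<h<k$. Then $\Phi_0\le kh\le k^2$. By Proposition~\ref{prop:det}, $\Phi_\tau\le1$ for $\tau=\lceil2(13+6h)\log k\rceil$, and then $\|N_{\tau+s}\|^2\le\Phi_{\tau+s}\le2\cdot2^{-2^s}$. The bound on $N$ follows with $t_1=\tau+4$, which is $O(h\log k)$ in this range. Finally, if $h\ge k$ and $C\ge2$, then $t_0\ge k$ and Proposition~\ref{prop:basic} applies.

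Now let $\nu=\|N_t\|\le1/8$. Then $\|L_t\|\le8\nu/7$, so $\|E_t\|\le3\nu$. Also $(1-\nu^2)I\preceq D_t\preceq I$ and $\|T_t^{-1}Q_t\|\le1$ by \eqref{eq:B}, so
\[
\|Q_{t+1}-Q_t\|=\|(D_t^{-1/2}-T_t)T_t^{-1}Q_t\|\le\nu^2+8\nu/7\le2\nu .
\]
Summing over $t\ge t_0+s$ gives the bound on $Q_{t_0+s}-\Qc$.

For the last claim, let $\delta=\|E_0\|$ and $C\ge96K$. Take $\kappa=(1+\delta)/(1-\delta)\le2$ and $p=3\log k\ge2$. Then $\beta(N_0)\le\rho=\delta$, and $\nu_0\le2Kp\,k^{1/p}\delta\le4Kp\,\delta$ by (F4). Thus $8x_0\le96K\delta\log k\le1$, and Proposition~\ref{prop:near} gives $\|E_t\|\le3x_t\le(8x_0)^{2^t}$.
\end{proof}

\section{Worst-case inputs}\label{sec:lower}

\subsection{Banded Toeplitz matrices}

On doubly infinite Toeplitz matrices, a MUD pass divides the symbol of $G_t$ by the squared modulus of the symbol of $T_t$, up to a constant. Finite Toeplitz matrices do not stay Toeplitz under $\calM$, so the effect of the boundary has to be controlled. Proposition~\ref{prop:decay} gives off-diagonal decay that is uniform in $t$. Proposition~\ref{prop:symbol} deduces that the symbol recursion holds approximately.

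A matrix has \emph{bandwidth} $m$ if its $(i,j)$ entry vanishes for $|i-j|>m$. For $m\ge2$, set $\alpha=1/(20m^2)$ and
\[
\|X\|_\alpha=\sum_{|l|<k}e^{\alpha|l|}\max_{i-j=l}|X_{ij}|,\qquad[X]=\max_{i,j}e^{\alpha\max(i,j)}|X_{ij}| .
\]
Both are invariant under transposition. The first is submultiplicative, and it dominates the spectral norm and all absolute row and column sums. From $\max(l,j)\ge\max(i,j)-|i-l|$ one obtains
\begin{equation}\label{eq:ideal}
[XY]\le\|X\|_\alpha[Y],\qquad[YX]\le\|X\|_\alpha[Y].
\end{equation}
All implied constants in this subsection are absolute.

\begin{proposition}[Uniform decay]\label{prop:decay}
Let $G_0$ be a correlation matrix with bandwidth $m$ and $\kappa(G_0)\le m$. Then $\|G_t\|_\alpha$, $\|T_t\|_\alpha$, $\|T_t^{-1}\|_\alpha$, and $\|G_t^{-1}\|$ are at most $m^{O(1)}$, uniformly in $t$ and $k$.
\end{proposition}
\begin{proof}
Write $Q_t=W_tQ_0$ and $R_t=W_t^{-1}$; both $W_t$ and $R_t$ are lower triangular. Let $w$ be the $i$th row of $W_t$. Then $w^TG_0w=1$, so $\|w\|^2\le m$. For $j<i$, put $w_1=J_jw$, $w_2=w-w_1$, and $w_3=(J_{j+m}-J_j)w$. The projection $\Pi_j^{(t)}$ fixes $q_i^{(t)}=Q_0^Tw$, so Proposition~\ref{prop:mono} gives $w^TG_0w\le w_2^TG_0w_2$. By the band structure this reads
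\[
w_1^TG_0w_1\le-2w_1^TG_0w_3 .
\]
Cauchy--Schwarz gives $w_1^TG_0w_1\le4w_3^TG_0w_3$, and thus $\|w_1\|^2\le4m\|w_3\|^2$. Hence
\[
\|J_jw\|^2\le\frac{4m}{4m+1}\|J_{j+m}w\|^2\le e^{-1/(5m)}\|J_{j+m}w\|^2 .
\]
Iterating $\lceil(i-j)/m\rceil$ times yields $|(W_t)_{ij}|\le\sqrt m\,e^{-2\alpha(i-j)}$. Therefore $\|W_t\|_\alpha\le m^{O(1)}$.

If $j<i-m$, then $q_i^{(0)}$ is orthogonal to $V_j$. The vector $\Pi_j^{(t)}q_i^{(0)}$ lies in $q_i^{(0)}+V_j$ and has norm at most $\|\Pi_j^{(0)}q_i^{(0)}\|=1$, so it equals $q_i^{(0)}$. Since $Q_0=R_tQ_t$, this says that $R_t$ has bandwidth $m$. Its entries are at most $2\sqrt m$ in modulus, because
\[
(R_t)_{ij}\,q_j^{(t)}=(\Pi_{j-1}^{(t)}-\Pi_j^{(t)})\,q_i^{(0)}.
\]
Therefore $\|R_t\|_\alpha\le m^{O(1)}$. The claims follow from $\|G_0\|_\alpha=O(m)$ and
\[
G_t=W_tG_0W_t^T,\qquad T_t=\tril(G_t),\qquad T_t^{-1}=D_t^{1/2}W_{t+1}R_t,\qquad G_t^{-1}=R_t^TG_0^{-1}R_t.\qedhere
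\]
\end{proof}

For a $k\times k$ matrix $X$, define the averaged symbol
\[
\widehat X(z)=\frac1k\sum_{i,j}X_{ij}z^{i-j}.
\]
For $|z|=1$ this is the Rayleigh quotient $v^*Xv$ at the unit vector $v=k^{-1/2}(z^{-j})_{j=1}^k$. If $X$ is lower triangular, then $\widehat X$ is a polynomial.

\begin{proposition}[Approximate symbol recursion]\label{prop:symbol}
There is an absolute $\gamma\in(0,1/8]$ such that the following holds for all sufficiently large $k$, with $m=\lfloor k^\gamma\rfloor$. Let $G_0$ be a Toeplitz correlation matrix with bandwidth $m$ and $\kappa(G_0)\le m$, and put $d_t=(D_t)_{kk}$. Then for $0\le t<m$ and $|z|=1$,
\[
\Big|\log\widehat G_t(z)-\log\widehat G_{t+1}(z)-2\log|\widehat T_t(z)|-\log d_t\Big|\le k^{-1/5}.
\]
\end{proposition}
\begin{proof}
Let $G_0'=1\oplus H$, where $H$ is the leading principal submatrix of $G_0$ of order $k-1$. Mark with primes the iteration started at $G_0'$. By interlacing, Proposition~\ref{prop:decay} applies to both runs. The two inputs differ only in the first row and column, so $[G_0-G_0']\le e^{\alpha(m+1)}\le2$.

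Follow this difference through one pass. One has $[T_t-T_t']\le[G_t-G_t']$ and
\[
T_t^{-1}-(T_t')^{-1}=T_t^{-1}(T_t'-T_t)(T_t')^{-1}.
\]
The diagonal entries of $D_t$ and $D_t'$ lie in $[1/m,1]$, where $x^{\pm1/2}$ is $m^{3/2}$-Lipschitz. Expand the differences of the products $T_t^{-1}G_tT_t^{-T}$ and $D_t^{-1/2}B_tD_t^{-1/2}$ one factor at a time. By \eqref{eq:ideal} and Proposition~\ref{prop:decay}, each of
\[
[B_t-B_t'],\qquad[D_t^{\pm1/2}-(D_t')^{\pm1/2}],\qquad[G_{t+1}-G_{t+1}']
\]
is at most $m^{O(1)}[G_t-G_t']$. For $t<m$, all these differences are therefore at most $m^{O(m)}$.

Let $X$ be $T_t$ or $D_t^{1/2}$, and let $n=\lceil\sqrt k\,\rceil$. The pass respects direct sums and leading submatrices, so $X'_{i+1,j+1}=X_{ij}$. Since $m\le k^{1/8}$ and $\alpha n\ge k^{1/4}/20$, for large $k$
\begin{equation}\label{eq:shift}
|X_{i+1,j+1}-X_{ij}|\le m^{O(m)}e^{-\alpha n}\le k^{-3}\qquad(n\le i,j<k).
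\end{equation}

Fix $|z|=1$ and the corresponding vector $v$. Then $(T_t^Tv)_j=v_j\sum_{l\ge0}(T_t)_{j+l,j}z^{-l}$. For $n\le j\le k-n$, this sum differs by $O(1/k)$ from
\[
\zeta=\sum_{l=0}^n(T_t)_{n+l,n}z^{-l}.
\]
Indeed, each term with $l\le n$ changes by at most $k^{-2}$ by \eqref{eq:shift}, and the other terms total at most $\|T_t\|_\alpha e^{-\alpha n}$. For the remaining indices $j$, at most $2n$ in number, both the sum and $\zeta$ have modulus at most $m^{O(1)}$. Hence $\|T_t^Tv-\zeta v\|\le m^{O(1)}k^{-1/4}$. The same bound holds with $\zeta$ replaced by the minimizing coefficient $v^*T_t^Tv=\overline{\widehat T_t(z)}$. Likewise, \eqref{eq:shift} gives $\|D_t^{1/2}v-\sqrt{d_t}\,v\|=O(k^{-1/4})$.

The vector $y=D_t^{1/2}T_t^Tv$ is thus within $m^{O(1)}k^{-1/4}$ of $\sqrt{d_t}\,\overline{\widehat T_t(z)}\,v$. By \eqref{eq:mud}, $\widehat G_t(z)=y^*G_{t+1}y$. By Proposition~\ref{prop:decay}, $\widehat G_t(z)\ge m^{-O(1)}$. Therefore
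\[
\bigg|\frac{d_t\,|\widehat T_t(z)|^2\,\widehat G_{t+1}(z)}{\widehat G_t(z)}-1\bigg|\le m^{O(1)}k^{-1/4}.
\]
The exponent of $m$ does not depend on $\gamma$. Choose $\gamma$ so that the right side is at most $\frac12k^{-1/5}$ for large $k$, and take logarithms.
\end{proof}

\subsection{Analysis}

The hard input has a symbol with a smoothed jump. It exploits the classical fact that the harmonic conjugate of a jump is logarithmically large. Theorem~\ref{th:lower} gives the resulting lower bound, Proposition~\ref{prop:simple} treats very small $\varepsilon$ and very large $\kappa$, and two corollaries collect the conclusions.

\begin{theorem}[Matching lower bound]\label{th:lower}
There are absolute constants $c\in(0,1)$ and $C_*$ with the following property. If $1<\kappa\le k$ and $\Lambda:=\log\kappa\,\log k\ge C_*$, then there is a $k\times k$ Toeplitz correlation matrix $G_0$ with $\kappa(G_0)\le\kappa$ such that
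\begin{enumerate}
\item[(i)] $\kappa(G_t)\ge\kappa^c$ for every $t\le c\Lambda$;
\item[(ii)] $\|G_t-I\|\ge c$ for some $t\ge c\Lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\Lambda\le\log^2k$, taking $C_*$ large makes both $\Lambda$ and $k$ large. Let $\gamma$ and $m$ be as in Proposition~\ref{prop:symbol}. Replacing $\kappa$ by $\kappa^{\gamma/8}$ changes only the constants, so assume $\kappa\le m^{1/4}$.

\emph{The input.} The function $\chi(\theta)=\mathrm{sign}(\cos\theta)$ has Fourier coefficients $\chi_0=0$ and $\chi_l=2\sin(\pi l/2)/(\pi l)$. Define
\begin{equation}\label{eq:input}
(G_0)_{ij}=\delta_{ij}+\rho\,\big(1-|i-j|/m\big)_+\,\chi_{i-j}.
\end{equation}
This is the Toeplitz matrix of a Fej\'er mean of $1+\rho\chi$. The Fej\'er kernel is nonnegative, so the spectrum lies in $[1-\rho,1+\rho]$. Thus $G_0$ is a correlation matrix of bandwidth $m$ with $\kappa(G_0)\le\kappa$. Moreover $\widehat G_0(e^{\ii\theta})=1+\rho\sigma(\theta)$, where $|\sigma|\le1$ and $\sigma_l=(1-|l|/m)_+(1-|l|/k)\chi_l$. With norms taken for the measure $d\theta/2\pi$, Parseval's identity gives
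\[
\|\sigma-\chi\|_{L^2}^2\le2\sum_{l\ge1}\frac{\min(1,2l/m)^2}{l^2}\le\frac{10}m .
\]

\emph{The phase functional.} Put $r=1-m^{-1/2}$ and $z_0=\ii r$. For a real function $g$ on the circle with Fourier coefficients $g_l$, let
\[
\calA[g]=\mathrm{Im}\sum_{l\ge1}g_lz_0^l=\int_0^{2\pi}g(\theta)\,\omega(\theta)\frac{d\theta}{2\pi},\qquad\omega(\theta)=\mathrm{Im}\frac{z_0}{e^{\ii\theta}-z_0}.
\]
This functional vanishes on constants, and $\|\omega\|_{L^1}=O(\log m)$ and $\|\omega\|_{L^2}\le m^{1/4}$. Set $a_t=\calA[\log\widehat G_t]$. Both $1$ and $\widehat G_t(z)$ lie between the extreme eigenvalues of $G_t$, so
\begin{equation}\label{eq:at}
|a_t|\le C_1\log k\,\log\kappa(G_t)
\end{equation}
with $C_1$ absolute. Next, $\log(1+\rho\chi)=\text{const}+\frac12(\log\kappa)\chi$ almost everywhere, and
\[
\calA[\chi]=\frac2\pi\sum_{l\ge1\text{ odd}}\frac{r^l}{l}=\frac1\pi\log\frac{1+r}{1-r}\ge\frac{\log m}{2\pi}.
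\]
The function $x\mapsto\log(1+\rho x)$ is $\kappa$-Lipschitz on $[-1,1]$. Cauchy--Schwarz therefore gives
\begin{equation}\label{eq:a0}
a_0\ge\frac{\log\kappa\,\log m}{4\pi}-\kappa\,m^{1/4}\sqrt{10/m}\ge\frac{\log\kappa\,\log m}{4\pi}-4 .
\end{equation}

\emph{The phase supplied by one pass.} On the unit circle, $\mathrm{Re}\,\widehat T_t=(1+\widehat G_t)/2>1/2$ and $|\widehat T_t-1|\le\|L_t\|$. Both bounds extend to the closed disk by the maximum principle. So $\log\widehat T_t$ is analytic there, it vanishes at the origin, and
\[
\calA\big[2\log|\widehat T_t|\big]=\arg\widehat T_t(z_0),\qquad|\arg\widehat T_t(z_0)|\le\min\{\pi/2,\,2\|L_t\|\}\le4\|N_t\| .
\]
The last step uses $\|L_t\|\le2\|N_t\|$ when $\|N_t\|\le1/2$. By Proposition~\ref{prop:symbol},
\[
|a_t-a_{t+1}|\le4\|N_t\|+O(k^{-1/5}\log m)\qquad(t<m).
\]
The error terms sum to at most one, since $m\le k^{1/8}$. Combine this with \eqref{eq:at} and \eqref{eq:a0}, and absorb the additive constants using $\Lambda\ge C_*$. For an absolute $c_1>0$, this gives
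\begin{equation}\label{eq:budget}
c_1\Lambda\le4\sum_{s<t}\|N_s\|+C_1\log k\,\log\kappa(G_t)\qquad(0\le t\le m).
\end{equation}

\emph{Conclusion.} For large $k$, $c_1\Lambda/8\le m$. If $t\le c_1\Lambda/8$, then $\|N_s\|<1$ and \eqref{eq:budget} give $\log\kappa(G_t)\ge\frac{c_1}{2C_1}\log\kappa$. This is (i).

For (ii), let $t_0$ be as in Theorem~\ref{th:upper}. Then $t_0\le C_2\Lambda\le m/2$, with $C_2$ absolute. Apply \eqref{eq:budget} at $t=m$. By Theorem~\ref{th:upper}, its last term is at most one, and $\sum_{s\ge t_0}\|N_s\|\le1$. Discarding also the indices $s<c_1\Lambda/8$ leaves
\[
4\sum_{c_1\Lambda/8\le s<t_0}\|N_s\|\ge\frac{c_1\Lambda}2-9\ge\frac{c_1\Lambda}4 .
\]
So $\|N_s\|\ge c_1/(16C_2)$ for some $s\ge c_1\Lambda/8$. Let $\eta=\max\{\|E_s\|,\|E_{s+1}\|\}$, and assume $\eta<1$, since otherwise (ii) holds. Each row of $T_s^{-1}$ has norm at least one, so $D_s\succeq(1-\eta)I$. Hence $B_s=D_s^{1/2}G_{s+1}D_s^{1/2}\succeq(1-\eta)^2I$. By \eqref{eq:B}, $\eta\ge\|N_s\|^2/2$, which proves (ii).
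\end{proof}

\begin{proposition}[High accuracy and extreme conditioning]\label{prop:simple}
Among $k\times k$ correlation matrices:
\begin{enumerate}
\item[(a)] for each $0\le s\le k-2$ there is $G_0$ with $\kappa(G_0)\le2$ and $\|E_s\|\ge48^{-2^s}$;
\item[(b)] for each $2\le n\le k$ there is $G_0$ with $\kappa(G_0)\le15^n$ and $\lambda_{\min}(G_t)\le20^t4^{1-n}$ for all $t$.
\end{enumerate}
\end{proposition}
\begin{proof}
Smaller examples can be padded with an identity block.

(a) Run the iteration backward. Given a correlation matrix $H$, factor $I-H/\|H\|=ZZ^T$ with $Z$ lower triangular. Border $Z$ with a zero first row and a zero last column to obtain a strictly lower triangular $N$. With $T=(I-N)^{-1}$, put
\[
G=T+T^T-I=T(I-NN^T)T^T=T\big(1\oplus H/\|H\|\big)T^T .
\]
Then $G$ is a correlation matrix and $\calM(G)=1\oplus H$. If $\|H-I\|\le\delta\le1/32$, then $\|N\|^2=1-1/\kappa(H)\le2\delta$, and so $\|G-I\|\le2\|N\|/(1-\|N\|)\le4\sqrt\delta$. The numbers $\delta_j=16\cdot48^{-2^j}$ satisfy $4\sqrt{\delta_j}=\delta_{j-1}$, with $\delta_1<1/32$ and $\delta_0=1/3$. Start from the $2\times2$ correlation matrix with off-diagonal entry $\delta_s$, and apply the construction $s$ times. The result has order $s+2$, with $\|E_0\|\le1/3$ and $\|E_s\|=\delta_s$.

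(b) Let $Q_0\in\mathbb{R}^{n\times n}$ have rows $e_1$ and $(2e_{i-1}+e_i)/\sqrt5$ for $i\ge2$. Then $\|G_0\|\le3$ and $\det G_0=5^{1-n}$, so $\kappa(G_0)\le15^n$. The matrix $Q_0$ maps $((-2)^{i-1})_i$ to $e_1$, so $\lambda_{\min}(G_0)\le4^{1-n}$. Each $Q_t$ is lower triangular, with the same diagonal as $T_t^{-1}Q_t$, and this diagonal is nondecreasing in $t$. Hence $D_t\succeq I/5$ and $\|D_t^{-1/2}T_t^{-1}\|^2\le20$, which gives $\lambda_{\min}(G_{t+1})\le20\lambda_{\min}(G_t)$.
\end{proof}

Let $P(k,\kappa,\varepsilon)$ be the least $t$ such that $\|G_s-I\|\le\varepsilon$ for all $s\ge t$ and all $k\times k$ correlation matrices $G_0$ with $\kappa(G_0)\le\kappa$.

\begin{corollary}[Worst-case pass count]\label{cor:count}
There is an absolute $\varepsilon_0>0$ such that, for $2\le\kappa\le k$ and $0<\varepsilon\le\varepsilon_0$,
\[
P(k,\kappa,\varepsilon)=\Theta\Big(\min\big\{k,\ \log\kappa\,\log k+\log\log(1/\varepsilon)\big\}\Big)
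\]
with absolute constants. The same holds for $2\le\kappa\le k^b$, with constants depending on $b\ge1$. For arbitrary $\kappa\ge2$ the upper bound holds, and it is sharp within a factor $O(\log k)$.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{th:upper} and Proposition~\ref{prop:basic}. Take $\varepsilon_0<\min\{c,1/48\}$. Proposition~\ref{prop:simple}(a) gives $P\ge1$ and $P=\Omega(\min\{k,\log\log(1/\varepsilon)\})$. For $\kappa\le k$, Theorem~\ref{th:lower}(ii) gives $P=\Omega(\Lambda)$ when $\Lambda\ge C_*$, and $P\ge1$ gives the same otherwise. The range $\kappa\le k^b$ follows because $P$ is nondecreasing in $\kappa$. Finally, Proposition~\ref{prop:simple}(b) and $P\ge1$ give $P=\Omega(\min\{k,\log\kappa\})$ for every $\kappa\ge2$.
\end{proof}

\begin{corollary}[Optimal local radius]\label{cor:radius}
Let $C$ be as in Theorem~\ref{th:upper}, and $c,C_*$ as in Theorem~\ref{th:lower}. If $\|E_0\|\le c/(2C\log k)$, then $\|E_t\|\le(c/2)^{2^t}$ for all $t$. For every sufficiently large $k$, there is an input with $\|E_0\|\le2C_*/\log k$ and $\|E_t\|\ge c$ for some $t$.
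\end{corollary}
\begin{proof}
The first claim is the last part of Theorem~\ref{th:upper}. For the second, apply Theorem~\ref{th:lower}(ii) with $\log\kappa=C_*/\log k$, and use $\|E_0\|\le\kappa-1\le2\log\kappa$.
\end{proof}

\subsection{Algorithmic discussion}

\textbf{Comparison with Newton--Schulz:}
Both iterations are eventually quadratic, but their initial phases differ. For polynomially bounded $\kappa\ge2$, MUD needs a factor of order $\log k$ more steps in the worst case than the spectrally scaled cubic iteration. The cause is the target. The Cholesky factor of \eqref{eq:input} carries a large phase, while the symmetric square root carries none.

\textbf{A small number of passes:}
The bounds \eqref{eq:uniform} and Proposition~\ref{prop:det} apply from the first pass, so they cover the one- and two-pass variants used in \cite{mud}. Every row norm encountered after a triangular solve lies in $[\kappa^{-1/2},1]$, and every output satisfies $\|Q_t\|\le\sqrt\kappa$. These statements concern the whitening step only, and not the training loss.

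\section{Conclusions}

MUD converges to the Cholesky whitening from every input of full row rank. Quadratic convergence begins after $O(1+\log\kappa\,\log k)$ passes, and this order is attained for all $\kappa$ up to a fixed power of $k$. In the spectral norm, the region where quadratic convergence is immediate has radius of order $1/\log k$.

For superpolynomial $\kappa$, the upper and lower bounds proved here can differ by a factor of up to order $\log k$. The obstacle is that the decay length obtained in the proof of Proposition~\ref{prop:decay} grows linearly with the condition number. Closing this gap, finding the leading constant, and accounting for rounding errors are left open.

\end{document}
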